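# Adaptive versus fixed control of reaction-diffusion PDEs: sharp orders of the transient gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive backstepping recomputes its gain whenever the estimate of the plant changes, and neural operators have been introduced to make this affordable. We determine what the recomputation buys. The plant is $u_t=u_{xx}+\lambda(x)u$ on the unit interval, with Dirichlet actuation at one end and a measurement of the whole state. The coefficient $\lambda\in C^1$ is time-invariant, and only a sufficiently large bound $\|\lambda\|_\infty\le\bar\lambda$ is known. We compare controllers by the worst-case constant $G$ in an exponential input-to-state estimate that includes in-domain disturbances and measurement noise. No fixed gain kernel stabilizes the class. Among linear time-invariant dynamic controllers, the least $G$ is $\exp\Theta(\bar\lambda^2)$. Among all causal controllers it is $\exp\Theta(\sqrt{\bar\lambda})$, the same worst-case order as when $\lambda$ is known. This order is attained, without a probing signal, by an adaptive controller that takes its gain from any neural operator with uniform $L^2$ error at most $e^{-51\sqrt{\bar\lambda}}$.

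## 1. Introduction

Bhan, Shi and Krstic [1] stabilize a reaction-diffusion PDE with an unknown coefficient $\lambda(x)$ by an adaptive backstepping controller whose kernel is supplied by a neural operator (NO). The premise of such designs is that the gain has to follow the estimate of $\lambda$. However, a bound $\|\lambda\|_\infty\le\bar\lambda$ is assumed known, so one could instead look for a single controller that serves the whole class. For constant coefficients, the backstepping gain designed for $\bar\lambda$ already does so. It is therefore natural to ask whether adaptation is needed, and how good an adaptive transient can be.

We answer both questions for the plant class of [1] and all sufficiently large $\bar\lambda$. Let $G$ be the worst-case amplification of initial states, disturbances and measurement noise, as defined in (3) below.

| Controllers | Least worst-case $G$ | Result |
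|---|---|---|
| Causal, with $\lambda$ known | $\exp\Theta(\sqrt{\bar\lambda})$ | Theorems 1, 2 |
| Causal, with $\lambda$ unknown | $\exp\Theta(\sqrt{\bar\lambda})$ | Theorems 1, 2 |
| Fixed linear time-invariant (LTI), of any order | $\exp\Theta(\bar\lambda^2)$ | Theorem 3 |
| Fixed gain kernel | stabilization is impossible | Theorem 4 |

Thus ignorance of the coefficient costs at most a constant factor in the exponent, while replacing adaptation by an LTI design raises the exponent to its fourth power. The main technical work lies in the two lower bounds for fixed controllers.

**Adaptive control of parabolic PDEs.** The Lyapunov, passive and swapping designs are developed in [2, 3]. The Lyapunov design in [1] gives asymptotic regulation in the absence of disturbances, with a stability estimate that is triply exponential in $\bar\lambda$. For constant parameters and exact measurements, batch least squares gives finite-time identification and exponential regulation [4]. Its extension to spatially varying coefficients is described as open in [5]. Our controller combines a pointwise batch least-squares fit with the act-and-wait schedule of [6] and with kernel estimates of the type used by Coron and Nguyen [7].

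**Neural operator gains.** NO approximations of parabolic kernels were introduced in [8]. The adaptive results [1, 5] approximate derivatives of the kernel and assume that the estimate and its time derivative stay in a compact set. Here only the boundary gain is approximated, as in the nonadaptive analysis of [9], and the NO input lies in a compact set by construction.

**Limits of fixed controllers.** For finite-dimensional plants, LTI control has limited margins against real parameters [10], periodic control can exceed LTI margins [11], and worst-case gains of adaptive controllers are studied in [12, 13]. Our lower bounds use the omitted-value view of gain margins from [10], Zalcman's rescaling argument [14], and a Poisson integral as in [15]. We add an induction over frequency scales, which shows that a robust LTI controller needs a bandwidth of order $\bar\lambda^2$. The matching LTI design follows the high-gain idea for minimum-phase families [16]. We know of no earlier bounds of this kind for the present PDE.

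**Paper organization.** Section 2 defines the problem and treats known plants. Section 3 studies the gain kernel and its approximation, and Section 4 gives the adaptive controller. Section 5 derives properties shared by all robust fixed controllers, and Section 6 proves the resulting limits.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, and $\mathrm{sat}_S$ for the projection of $\mathbb R$ onto $[-S,S]$. Throughout,
$$\mu=\sqrt{\bar\lambda}\ge1,\qquad E=e^{\mu}.$$
The letters $c,C$ denote positive absolute constants that may change between lines. Absolute constants and powers of $\mu$ are absorbed into $E^C$. The symbol $\Theta(f)$ denotes a quantity between $cf$ and $Cf$, and "large $\bar\lambda$" means larger than an absolute constant.

## 2. Plant and performance measure

We consider
$$u_t=u_{xx}+\lambda(x)u+d,\qquad u(0,t)=0,\qquad u(1,t)=U(t),\qquad Y=u+n,\tag{1}$$
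with $u(0)=u_0\in L^2(0,1)$. The controller sees $Y$. The disturbance $d$ and the noise $n$ are locally bounded Borel maps from $[0,\infty)$ to $L^2(0,1)$. Their size
$$\eta(t)=\sup_{\tau\le t}\big(\|d(\tau)\|+\|n(\tau)\|\big)$$
is not known to the controller.

**Assumption 1.** The coefficient belongs to $\Lambda=\{\lambda\in C^1([0,1]):\|\lambda\|_\infty\le\bar\lambda\}$, and $\bar\lambda\ge1$ is known.

Solutions are weak solutions in $C([0,\infty);L^2)$. Duhamel's formula and the maximum principle give
$$\|u(t)\|\le e^{\bar\lambda t}\Big(\|u_0\|+t\sup_{\tau\le t}\|d(\tau)\|+\sup_{\tau\le t}|U(\tau)|\Big).\tag{2}$$
A causal controller *has gain $G$* if the closed loop has a unique solution and
$$\|u(t)\|+|U(t)|\le G\big(e^{-t}\|u_0\|+\eta(t)\big),\qquad t\ge0,\tag{3}$$
for all $\lambda\in\Lambda$ and all $u_0,d,n$. A standard localization argument gives the benchmark for known plants.

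**Theorem 1** (Lower bound for a known plant). *For large $\bar\lambda$ there are $\lambda\in\Lambda$ and $u_0\ne0$ such that, with $d=0$, every input gives $\sup_t\|u(t)\|\ge e^{c\mu}\|u_0\|$.*

*Proof.* Let $\kappa=\mu/\sqrt2$, $f=\operatorname{sech}\kappa(x-\frac12)$ and $\lambda=\bar\lambda f^2$, so that $f''+\lambda f=\kappa^2f$. Take $u_0=\chi f$, where $\chi\in C_c^\infty(0,1)$ is fixed and equals $1$ on $[\frac14,\frac34]$. The residual $r=u_0''+\lambda u_0-\kappa^2u_0$ satisfies $\|r\|\le C\kappa e^{-\kappa/4}$, while $\|u_0\|\ge c\kappa^{-1/2}$.

The function $J=\langle u,u_0\rangle$ obeys $\dot J=\kappa^2J+\langle u,r\rangle$. If $u$ is bounded, then
$$\|u_0\|^2=-\int_0^\infty e^{-\kappa^2t}\langle u,r\rangle\,dt\le\kappa^{-2}\|r\|\sup_t\|u(t)\|,$$
which gives the claim. ∎

## 3. The gain kernel and its neural operator approximation

For real measurable $q$ with $\|q\|_\infty\le\bar\lambda$, put $a=q+35\bar\lambda$. Define $k^q(x,y)=P(x+y,x-y)$ on $0\le y\le x\le1$, where
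$$P(\xi,\zeta)=-\frac14\int_\zeta^\xi a\Big(\frac\tau2\Big)d\tau+\frac14\int_\zeta^\xi\!\!\int_0^\zeta a\Big(\frac{\tau-r}2\Big)P(\tau,r)\,dr\,d\tau.\tag{4}$$
For $\lambda\in\Lambda$, this is the backstepping kernel of [17]. The transformation $w=\mathcal Bu:=u-\int_0^xk^\lambda(x,y)u(y)\,dy$ maps (1) to
$$w_t=w_{xx}-35\bar\lambda w+\mathcal Bd,\qquad w(0,t)=0,\qquad w(1,t)=U-\langle k^\lambda(1,\cdot),u\rangle.\tag{5}$$
This is the usual computation for smooth data and extends to weak solutions by density. The kernel of $\mathcal B^{-1}-I$ solves (4) with $-a(\frac{\tau+r}2)$ in the double integral.

**Lemma 1** (Bounds for the gain kernel). *Let $D=E^{12}$. Then $\|k^q\|_\infty$, $\|\mathcal B\|$ and $\|\mathcal B^{-1}\|$ are at most $D$. Moreover,*
$$\|k^{q_1}-k^{q_2}\|_\infty\le E^{C}\sup_x\Big|\int_0^x(q_1-q_2)\Big|.\tag{6}$$

*Proof.* Let $\nu=6\mu$, so that $|a|\le\nu^2$. If the first term of (4) is replaced by any continuous function bounded by $M$, successive approximation gives a unique solution bounded by
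$$M\sum_{j\ge0}\frac{(\nu^2\xi\zeta/4)^j}{(j!)^2}\le Me^\nu,$$
since $\xi\zeta\le1$. With $M=\nu^2/2$ we obtain $1+\|k^q\|_\infty\le e^{2\nu}=D$, and likewise for the inverse kernel. Differentiating (4) gives $|P_\xi|\le\nu^2D$ almost everywhere.

Put $\tilde q=q_1-q_2$. The difference $P_1-P_2$ solves (4) with coefficient $a_2$ and first term
$$-\frac14\int_\zeta^\xi\tilde q\Big(\frac\tau2\Big)d\tau+\frac14\int_\zeta^\xi\!\!\int_0^\zeta\tilde q\Big(\frac{\tau-r}2\Big)P_1(\tau,r)\,dr\,d\tau.$$
Integration by parts in $\tau$ bounds this term by $C\nu^2D\sup_x|\int_0^x\tilde q|$, and (6) follows. ∎

Let $\mathcal A$ be the set of $\bar\lambda$-Lipschitz functions $Q$ on $[0,1]$ with $Q(0)=0$. It is compact in $C([0,1])$. By (6), the operator $\mathcal K(Q)=k^{Q'}(1,\cdot)$ is continuous from $\mathcal A$ to $C([0,1])$. A continuous operator from a compact subset of $C([0,1])$ to $C([0,1])$ is a uniform limit of DeepONets [18]. Hence there is a NO $\hat{\mathcal K}$ with
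$$\sup_{Q\in\mathcal A}\|\hat{\mathcal K}(Q)-\mathcal K(Q)\|\le E^{-51}.\tag{7}$$
No other property of $\hat{\mathcal K}$ is used.

## 4. Stability under adaptive control

Let $T=1/\mu$, $W=[T/2,3T/4]$ and $0<\delta\le T/8$. A subscript $\delta$ denotes convolution in each variable with a fixed nonnegative smooth mollifier, rescaled to have support in $(-\delta,\delta)$. The controller repeats the following steps with period $2T$.

1. *Wait.* Apply $U=0$ on $[0,T)$.

2. *Estimate.* For $x\in[\delta,1-\delta]$, set
$$\hat\lambda(x)=\mathrm{sat}_{\bar\lambda}\left(\frac{\int_W(\partial_tY_\delta-\partial_x^2Y_\delta)\,Y_\delta\,dt}{\int_WY_\delta^2\,dt}\right).\tag{8}$$
Set $\hat\lambda(x)=0$ for other $x$ and wherever the denominator vanishes. Evaluate $\hat k=\hat{\mathcal K}(\int_0^{\,\cdot}\hat\lambda)$.

3. *Act.* On $[T,2T)$, apply
$$U(t)=\mathrm{sat}_S\langle\hat k,Y(t)\rangle,\qquad S=12D^3\|Y(T)\|.\tag{9}$$

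The feedback (9) is globally Lipschitz on $L^2$. On a short interval of length $\tau$, the map from bounded boundary inputs to $C([0,\tau];L^2)$ has norm $O(\tau^{1/4})$. The contraction principle therefore gives a unique global solution.

Let $A=\partial_x^2+\lambda$ with Dirichlet conditions, and let $v(t)=e^{tA}u_0$ be the free response. We first show that $v$ either collapses by itself or excites almost the whole domain.

**Lemma 2** (Excitation by the free response). *For each $L\ge1$ there is $C_L$, depending only on $L$, with the following property. If $\|u_0\|=1$ and $\|v(T)\|\ge E^{-L}$, then for all $\epsilon>0$,*
$$\big|\{x\in[0,1]:\|v(x,\cdot)\|_{L^2(W)}\le\epsilon\}\big|\le E^{C_L}\epsilon.$$

*Proof.* Let $\Omega=\{t\in\mathbb C:T/8<\operatorname{Re}t<2T,\ |\operatorname{Im}t|<T\}$. Since $A$ is self-adjoint and $A\le\bar\lambda$, we have $\|A^jv(t)\|\le E^C$ on $\Omega$ for $j\le2$. Sobolev embedding and the equation give
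$$|v|+|v_x|+|v_{xx}|+|v_t|\le M:=E^C\quad\text{on }[0,1]\times\Omega.\tag{10}$$

Fix $x_0$ and let $\omega=\|v(x_0,\cdot)\|_{L^2(W)}+\|v_x(x_0,\cdot)\|_{L^2(W)}$. Both functions are holomorphic in $t$, so their time derivatives on $W$ are at most $E^C$. Their suprema on $W$ are consequently at most $E^C\omega^{2/3}$. By the two-constants inequality (Appendix A), they are at most $E^C\omega^\alpha$ on the disc $|t-T|\le T/4$, with $\alpha>0$ absolute.

Let $\sum_jc_j(x)s^j$ and $\sum_j\tilde c_j(x)s^j$ solve $f''=(s-\lambda)f$ with Cauchy data $(1,0)$ and $(0,1)$ at $x_0$. Picard iteration majorizes both series coefficientwise by $\cosh\sqrt{s+\bar\lambda}$, so $|c_j|,|\tilde c_j|\le E/(2j)!$. As in the flatness method [19],
$$v(x,T)=\sum_{j\ge0}\big[c_j(x)\,\partial_t^jv(x_0,T)+\tilde c_j(x)\,\partial_t^jv_x(x_0,T)\big].$$
Indeed, this holds for each eigenfunction term of $v$. The resulting double series converges absolutely because the factors $e^{s_iT}$, with $s_i$ the eigenvalues of $A$, dominate $\cosh\sqrt{|s_i|}$. Cauchy's estimates now give
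$$E^{-L}\le\|v(T)\|\le E^C\omega^\alpha\sum_{j\ge0}\frac{(4\mu)^jj!}{(2j)!}\le E^C\omega^\alpha.$$
Thus $\omega\ge\omega_0:=E^{-(L+C)/\alpha}$ at every $x_0$.

If $\epsilon>\omega_0/2$, the assertion is trivial. Otherwise, suppose that $\|v(x_0,\cdot)\|_{L^2(W)}\le\epsilon$. Then $\|v_x(x_0,\cdot)\|_{L^2(W)}\ge\omega_0/2$, and Taylor's formula with (10) yields
$$\|v(x,\cdot)\|_{L^2(W)}\ge\tfrac14\omega_0|x-x_0|-\epsilon\qquad\text{for }|x-x_0|\le\omega_0/(2M).$$
Each interval of length $\omega_0/(2M)$ therefore meets the sublevel set in measure at most $16\epsilon/\omega_0$. Summing over such intervals proves the lemma. ∎

**Lemma 3** (Identification from noisy data). *For each $L\ge1$ there is $L'\ge L+4$, depending only on $L$, such that the following holds with $\delta=E^{-L'}$. If $u_0\ne0$, $\|v(T)\|\ge E^{-L}\|u_0\|$ and $\eta(T)\le\delta^4\|u_0\|$, then*
$$\sup_x\Big|\int_0^x(\hat\lambda-\lambda)\Big|\le E^{-L}.$$

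*Proof.* The estimate (8) is invariant under scaling of $Y$, so take $\|u_0\|=1$. By (2), $\|Y(t)-v(t)\|\le2E\delta^4$ on $[0,T]$. Mollification followed by at most two derivatives maps $L^\infty_tL^2_x$ to $L^\infty$ with norm at most $C\delta^{-3}$. Using (10) and $v_t-v_{xx}=\lambda v$, we get, on $[\delta,1-\delta]\times W$,
$$Y_\delta=v+O(E^C\delta),\qquad\partial_tY_\delta-\partial_x^2Y_\delta=\lambda_\delta Y_\delta+O(E^C\delta).$$
Here $\lambda$ is extended by zero before mollification.

Consider a point of $[\delta,1-\delta]$ where $\|v(x,\cdot)\|_{L^2(W)}>\sqrt\delta$. For large $L'$, we have $\|Y_\delta(x,\cdot)\|_{L^2(W)}\ge\sqrt\delta/2$. Cauchy–Schwarz in (8) then gives $|\hat\lambda-\lambda_\delta|\le E^C\sqrt\delta$, since saturation cannot increase this error.

By Lemma 2, the remaining points have measure at most $E^{C_L}\sqrt\delta+2\delta$, and the error there is at most $2\bar\lambda$. Finally, $|\int_0^x(\lambda_\delta-\lambda)|\le2\bar\lambda\delta$. Taking $L'$ large proves the claim. ∎

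**Theorem 2** (Adaptive stabilization with optimal order). *There are absolute constants $L'$ and $C$ such that, for every $\bar\lambda\ge1$ and every $\hat{\mathcal K}$ satisfying (7), the controller (8)–(9) with $\delta=E^{-L'}$ has gain $G\le e^{C\sqrt{\bar\lambda}}$.*

*Proof.* Consider one period. Write $a=\|u(0)\|$, $b=\|u(T)\|$ and $\eta=\eta(2T)$. By (2) and (9), whatever the estimate is,
$$\big|b-\|v(T)\|\big|\le E\eta,\qquad\sup_{[0,T]}\|u\|\le E(a+\eta),\qquad\sup_{[T,2T]}(\|u\|+|U|)\le E^{41}(b+\eta).\tag{11}$$
Choose $L\ge44$ so that an error $E^{-L}$ on the right of (6) produces a kernel error of at most $E^{-51}$. Take $L'$ from Lemma 3. We claim that
$$\|u(2T)\|\le e^{-3}a+E^C\eta.\tag{12}$$
If $\eta\ge\delta^4a$, or if $\|v(T)\|<E^{-L}a$, this follows from (11).

In the remaining case, Lemmas 1 and 3 and (7) give $\|\hat k-k^\lambda(1,\cdot)\|\le E^{-50}$. Also $b\ge E^{-L}a-E\eta>3\eta$, so $S\ge8D^3b$.

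Let $U^*=\langle k^\lambda(1,\cdot),u\rangle$. It is continuous in time, and $|U^*(T)|\le Db<S$. As long as $|U^*|\le S$,
$$|U-U^*|\le|\langle\hat k,Y\rangle-U^*|\le E^{-50}\|u\|+2D\eta.$$
On this time interval, Duhamel's formula and the maximum principle for (5) give
$$\|w(t)\|\le e^{-35\bar\lambda(t-T)}Db+E^{-50}D\sup_{[T,t]}\|w\|+3D\eta.\tag{13}$$
Hence $\|w\|\le4Db$ and $|U^*|\le4D^3b<S$. By continuity, (13) holds on all of $[T,2T]$. At the final time it gives
$$\|u(2T)\|\le(E^{-11}+4E^{-14})\,b+3E^{24}\eta,$$
and (12) follows from $b\le E(a+\eta)$.

Iterating (12) yields $\|u(2jT)\|\le e^{-3j}\|u_0\|+E^C\eta(2jT)$. Within a period we apply (11), where by causality only disturbances up to the current time enter. Since $2T\le2$, we obtain (3) with $G=E^C$. ∎

The saturation is what protects the loop when the data are poor. A wrong estimate is possible only if the noise is not negligible or the state has already collapsed, and in both cases the resulting input is harmless.

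## 5. Properties of robust fixed controllers

Let $V=\{f\in H^2(0,1;\mathbb C):f(0)=0\}$. An *LTI controller*, started from rest, is described by linear functionals $K(s)$ on $V$ that do not depend on $\lambda$. We require that, for $d=n=0$, the closed-loop state be real and that, for $\operatorname{Re}s$ above a threshold independent of $u_0$, its Laplace transform be the unique $f\in V$ with
$$sf-f''-\lambda f=u_0,\qquad f(1)=K(s)f.\tag{14}$$
This allows unstable and infinite-dimensional controllers, delays, and point or flux sensors.

For bounded $q$, let $\phi_q(x,s)$ solve
$$\phi''=(s-q)\phi,\qquad\phi(0)=0,\qquad\phi'(0)=1.$$
Let $\mathcal S_qg$ solve $f''-(s-q)f=g$ with $f(0)=f'(0)=0$. Our reference coefficients will be taken from
$$\mathcal Q=\{q\text{ measurable}:-\bar\lambda/2\le q\le0\},\qquad\mathcal Q(y)=\{q\in\mathcal Q:q=0\text{ on }[0,y]\}.$$

For $q\in\mathcal Q$ and $\operatorname{Re}s>0$, we have $|\phi_q|''\ge(\operatorname{Re}s)|\phi_q|$ wherever $\phi_q\ne0$. Thus $|\phi_q|/\sinh(x\sqrt{\operatorname{Re}s})$ is nondecreasing, and $\phi_q$ has no zero in $(0,1]$. For any bounded complex $h$, the ratio $\rho=\phi_{q+h}/\phi_q$ solves
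$$\rho(x)=1-\int_0^x\Big[\phi_q(y)^2\int_y^x\phi_q^{-2}\Big]h(y)\rho(y)\,dy.\tag{15}$$
The bracket has modulus at most $1/(2\sqrt{\operatorname{Re}s})$, so Gronwall's inequality gives
$$\|\rho-1\|_\infty\le\exp\Big(\frac{\|h\|_{L^1}}{2\sqrt{\operatorname{Re}s}}\Big)-1.\tag{16}$$

Call a holomorphic family $m_s\in V^*$, $\operatorname{Re}s>0$, *robust* if it is real on real functions for real $s$ and
$$\Delta_q(s):=m_s(\phi_q(\cdot,s))\ne0$$
for all $\operatorname{Re}s>0$ and all real measurable $q$ with $\|q\|_\infty\le\bar\lambda$. By connectedness, these $\Delta_q(s)$ have a common sign for real $s$. We take it to be positive. In Sections 5 and 6, $z=\sqrt s$ and $\varphi(x,s)=\sinh(zx)/\sinh z$.

**Lemma 4** (Reduction to robust families).

*(i) Suppose that, for $d=n=0$, an LTI controller gives $\sup_t\|u(t)\|\le G_\lambda\|u_0\|$ with $G_\lambda<\infty$ for each $\lambda\in\Lambda$. Then there is a robust family of the form*
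$$m_s(f)=f(1)-\int_0^1b(y,s)(sf-f'')\,dy,\qquad\|\varphi(\cdot,s)\|\,\|b(\cdot,s)\|\le\frac{G_0+1}{\operatorname{Re}s}.\tag{17}$$

*(ii) Let $k\in L^1(0,1)$ be real. If $U=\int_0^1ku$ admits no mode $e^{st}\phi_\lambda$ with $\operatorname{Re}s>0$ for any $\lambda\in\Lambda$, then $m_s(f)=f(1)-\int_0^1kf$ is robust.*

*In both cases, $\Delta_q(s)/\phi_0(1,s)\to1$ as $s\to+\infty$.*

*Proof.* In (i), let $\mathcal G_\lambda(s)$ map $u_0$ to the Laplace transform of $u$. It is holomorphic in $\operatorname{Re}s>0$, with norm at most $G_\lambda/\operatorname{Re}s$. Let $R_0(s)$ be the resolvent of the Dirichlet Laplacian. For large $\operatorname{Re}s$, (14) gives
$$\mathcal G_0g=R_0g+\varphi\int_0^1bg,\qquad\mathcal G_0g=\mathcal G_\lambda(g-\lambda\mathcal G_0g)\tag{18}$$
for some $b(\cdot,s)\in L^2$. Since $\int_0^1\varphi=\tanh(z/2)/z\ne0$, integrating the first identity in $x$ extends $b$ holomorphically to $\operatorname{Re}s>0$. Both identities persist there, and the bound in (17) follows.

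Suppose that $\Delta_\lambda(s)=0$ for some $\lambda\in\Lambda$, and put $g=\lambda\phi_\lambda$. The first identity in (18) gives $\mathcal G_0g=\phi_\lambda$. The second then gives $\phi_\lambda=0$, which is false. In (ii), $\Delta_\lambda\ne0$ for $\lambda\in\Lambda$ is the hypothesis itself.

In both cases, (16) gives $\phi_q/\phi_0\to1$ uniformly as $s\to+\infty$. The stated limit follows from (17) in case (i) and from dominated convergence in case (ii). In particular, $\Delta_q\not\equiv0$. Approximate a measurable $q$ in $L^2$ by $\lambda_j\in\Lambda$. Then $\Delta_{\lambda_j}\to\Delta_q$ locally uniformly, and Hurwitz's theorem shows that $\Delta_q$ has no zeros. ∎

Fix a robust family. For $q\in\mathcal Q$, define $\psi_q(\cdot,s)\in L^2$ and $\Gamma_q$ by
$$m_s(\mathcal S_qg)=\int_0^1\psi_qg,\qquad\Gamma_q=\frac{\psi_q\phi_q}{\Delta_q}.$$
The function $\Gamma_q$ is holomorphic in $s$ and is the diagonal of the closed-loop Green's function. Applying $m_s$ to $\phi_{q+h}=\phi_q-\mathcal S_q(h\phi_{q+h})$ gives
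$$\frac{\Delta_{q+h}}{\Delta_q}=1-\int_0^1h\rho\,\Gamma_q.\tag{19}$$
On an interval $[y,1]$, the function $\psi_q$ depends only on the values of $q$ in that interval. Hence, if $q,q+h\in\mathcal Q$ and $h=0$ on $[y,1]$,
$$\Gamma_q=\frac1\rho\,\frac{\Delta_{q+h}}{\Delta_q}\,\Gamma_{q+h}\quad\text{on }[y,1].\tag{20}$$

The next lemma turns robustness to real perturbations into a bound at complex frequencies. Its constant does not depend on the controller.

**Lemma 5** (Universal bound). *Let $q\in\mathcal Q$ and $\sigma>0$, and let $J\subset[0,1]$ be an interval with $|J|\le\sqrt\sigma/\bar\lambda$. Then*
$$B(s):=\bar\lambda\int_J|\Gamma_q(y,s)|\,dy\le C\,|s/\sigma|^4\qquad\text{for }\operatorname{Re}s\ge\sigma/2.$$

*Proof.* The variable $\xi=1-\sigma/(2s)$ maps $\operatorname{Re}s>\sigma/4$ onto the unit disc. For $\operatorname{Re}s\ge\sigma/2$ it satisfies $1-|\xi|^2\ge\sigma^2/(4|s|^2)$. We regard all functions as functions of $\xi$. It suffices to bound $(1-|\xi|^2)^2B(\xi)$ by an absolute constant.

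Let $g$ be real and supported in $J$, with $|g|\le1$, and let $\theta\in[-\frac12,\frac12]$. Set
$$p=\bar\lambda\int_Jg\,\Gamma_q,\qquad F=\Delta_{q+\theta\bar\lambda g}/\Delta_q.$$
The function $F$ has no zeros and is positive for real $\xi$. By (16) and (19),
$$|F-1+\theta p|\le2\theta^2B.\tag{21}$$

Suppose that there is no absolute bound. Take a sequence of data (the family, $\bar\lambda$, $q$, $\sigma$ and $J$) along which the supremum tends to infinity. Replace $\xi$ by $r_j\xi$, with $r_j<1$ close to $1$. This preserves the properties above, and $(1-|\xi|^2)^2B_j(\xi)$ now attains its maximum at a point $\xi_j$ with $B_j(\xi_j)\to\infty$.

Choose $g_j$ as the sign of the real or the imaginary part of $\Gamma_{q_j}$ at $\xi_j$, so that $|p_j(\xi_j)|\ge B_j(\xi_j)/2$. Put
$$\tau_j(w)=\frac{w+\xi_j}{1+\overline{\xi_j}w},\qquad f_j=\frac{p_j\circ\tau_j}{B_j(\xi_j)}.$$
Maximality gives
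$$|f_j(w)|\le\frac{B_j(\tau_jw)}{B_j(\xi_j)}\le\frac{|1+\overline{\xi_j}w|^4}{(1-|w|^2)^2}.\tag{22}$$
Along a subsequence, $\xi_j\to\xi_*$ and $f_j\to f$ locally uniformly, with $|f(0)|\ge\frac12$. For any real $t$, take $\theta_j=t/B_j(\xi_j)$. By (21) and (22), $F_j\circ\tau_j\to1-tf$ locally uniformly.

If $|\xi_*|<1$, the maps $\tau_j$ converge to an automorphism of the disc. On the preimage of $(-1,1)$ we then have $1-tf\ge0$ for every real $t$. So $f$ vanishes on an arc, contradicting $f(0)\ne0$.

If $|\xi_*|=1$, then (22) gives $|f(-r\xi_*)|\le(1-r)^2$ for $0<r<1$, so $f$ is not constant. By Hurwitz's theorem, $f$ omits every nonzero real value. Its range is open, so it omits $0$ as well. Thus $|\operatorname{Im}f|$ is positive and harmonic. Harnack's inequality gives
$$|f(-r\xi_*)|\ge\frac{1-r}{1+r}\,|\operatorname{Im}f(0)|,$$
a contradiction as $r\to1$. ∎

The unstable plants in the class enter through the following lemma.

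**Lemma 6** (Comparison at low frequency). *For $\mu>7$, $s\in[\bar\lambda/4,\bar\lambda/2]$ and $q,q'\in\mathcal Q(7/\mu)$, we have $\Delta_{q'}(s)\le C\Delta_q(s)$.*

*Proof.* Put $\omega=\sqrt{\bar\lambda-s}$, so that $z\le\omega\le\sqrt3z$. Choose $x_1\in(\pi/\omega,3\pi/(2\omega))$ with $\omega\cot\omega x_1=z\coth zx_1$. Then $x_1<7/\mu$.

Let $h=\bar\lambda\mathbf 1_{[0,x_1]}$. On $[0,x_1]$ we have $\phi_{q+h}=\sin(\omega x)/\omega$. By the choice of $x_1$, on $[x_1,1]$ we have $\phi_{q+h}=-a\phi_q$, where
$$a=\big((\omega/z)^2\sinh^2zx_1+\cosh^2zx_1\big)^{-1/2}\in[c,1].$$
Thus $f=\phi_{q+h}+a\phi_q$ vanishes on $[x_1,1]$ and does not depend on $q$. Positivity of $\Delta_{q+h}$ gives $m_s(f)>a\Delta_q$.

Now let $\tilde f=\phi_q-f/4$. On $[0,x_1]$ we have $|\phi_{q+h}|\le\phi_q$, so $\tilde f\ge\phi_q/2$ and $|s\tilde f-\tilde f''|\le\bar\lambda\tilde f/2$. On $[x_1,1]$ we have $\tilde f=\phi_q$. Hence $\tilde f$ is a positive multiple of $\phi_{\tilde q}$ for a real $\tilde q$ with $\|\tilde q\|_\infty\le\bar\lambda$, and $m_s(\tilde f)>0$. We conclude that
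$$\tfrac14m_s(f)<\Delta_q<a^{-1}m_s(f)$$
for every $q\in\mathcal Q(7/\mu)$. ∎

Without feedback, $\Gamma_0$ is close to $1/(2z)$ in the interior of the domain. Under a robust controller it must be markedly smaller, up to frequencies of order $\bar\lambda^2$.

**Lemma 7** (Bandwidth of a robust controller). *There is an absolute $K_*\ge1$ such that, for $\mu>7$ and real $s\ge\bar\lambda/4$,*
$$\bar\lambda\int_J|\Gamma_0(y,s)|\,dy\le\frac1{20}$$
*for every interval $J\subset[K_*z/\bar\lambda,\,1]$ with $|J|\le z/(2\bar\lambda)$.*

*Proof.* We first estimate the growth produced by a negative coefficient. Let $1/\mu\le y<y'\le1$, $q\in\mathcal Q(y')$ and $h=-\frac{\bar\lambda}2\mathbf 1_{[y,y']}$. Put $z'=\sqrt{s+\bar\lambda/2}$. Then
$$\phi_{q+h}(y')\ge\tfrac12\phi_0(y)e^{z'(y'-y)},\qquad\phi_q(y')\le2\phi_0(y)e^{z(y'-y)},\qquad z'-z\ge\frac{\bar\lambda}{6z}.$$
Moreover, $\rho$ is nondecreasing because $(\phi_q^2\rho')'=-h\phi_q^2\rho\ge0$. Therefore
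$$\rho\ge\tfrac14\exp\Big(\frac{\bar\lambda(y'-y)}{6z}\Big)\quad\text{on }[y',1].\tag{23}$$

For a large integer $K$, define
$$\sigma_j=2^j\bar\lambda/4,\qquad\ell_j=\sqrt{\sigma_j}/\bar\lambda,\qquad y_0=7/\mu+K\ell_0,\qquad y_{j+1}=y_j+K\ell_j.$$
We prove the following statement by induction, as long as $y_j<1$:

$(P_j)$ For all $q\in\mathcal Q(y_j)$, $s\in[\sigma_j,2\sigma_j]$ and intervals $J\subset[y_j,1]$ with $|J|\le\ell_j$, we have $\bar\lambda\int_J|\Gamma_q|\le1/20$.

For $j=0$, take $h=-\frac{\bar\lambda}2\mathbf 1_{[7/\mu,y_0]}$. By (23), $\rho\ge\frac14e^{K/9}$ on $J$. Formula (20) and Lemmas 5 and 6 give $\bar\lambda\int_J|\Gamma_q|\le Ce^{-K/9}$. This proves $(P_0)$ for large $K$.

Assume $(P_j)$. Let $q\in\mathcal Q(y_{j+1})$, $s\in[\sigma_j,2\sigma_j]$ and $h=-\frac{\bar\lambda}2\mathbf 1_{[y_j,y_{j+1}]}$. Then $q+\theta h\in\mathcal Q(y_j)$ for $0\le\theta\le1$. By (19),
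$$\partial_\theta\log\Delta_{q+\theta h}=-\int_0^1h\,\Gamma_{q+\theta h}.$$
The support of $h$ consists of $K$ intervals of length $\ell_j$, so $(P_j)$ gives $\Delta_{q+h}/\Delta_q\le e^{K/40}$.

Let $J\subset[y_{j+1},1]$ have length at most $\ell_{j+1}<2\ell_j$. Applying (20), (23) and $(P_j)$ to its two halves gives
$$\bar\lambda\int_J|\Gamma_q|\le\tfrac25e^{-K/9+K/40}\le e^{-K/12}\qquad\text{for }s\in[\sigma_j,2\sigma_j].$$
For any complex $g$ with $|g|\le1$, Lemma 5 bounds the holomorphic function $\bar\lambda\int_Jg\Gamma_q$ by an absolute constant on $\{\operatorname{Re}s>\sigma_j/2,\ |s|<8\sigma_j\}$. The two-constants inequality bounds it by $Ce^{-cK}$ on $[2\sigma_j,4\sigma_j]$. These constants are independent of $j$, because the domains differ only by dilation. Taking the supremum over $g$ proves $(P_{j+1})$ for a large absolute $K$.

Finally, $y_j\le(14+4K)\ell_j$. Given $s$, choose $j$ with $s\in[\sigma_j,2\sigma_j]$. Then $z/(2\bar\lambda)\le\ell_j\le z/\bar\lambda$, and the lemma follows with $q=0$ and $K_*=14+4K$. ∎

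## 6. Limits of fixed controllers

We can now prove the main lower bounds.

**Theorem 3** (Optimal gain of LTI control). *The following hold for large $\bar\lambda$.*

*(i) Suppose that, for $d=n=0$, an LTI controller gives $\sup_t\|u(t)\|\le G_\lambda\|u_0\|$ with $G_\lambda<\infty$ for each $\lambda\in\Lambda$. Then, for the plant $\lambda=0$,*
$$G_0\ge e^{c\bar\lambda^2}.$$

*(ii) Some LTI controller has gain $G\le e^{C\bar\lambda^2}$ in the sense of (3).*

*Proof.* Part (ii) is proved in Appendix B. For (i), take the family (17). Direct computation gives $\Delta_0=\phi_0(1,s)$ and
$$\Gamma_0(y,s)=\gamma(y,s)+\varphi(y,s)\,b(y,s),\qquad\gamma=\frac{\sinh(zy)\sinh(z(1-y))}{z\sinh z}.$$
Set
$$\sigma=\Big(\frac{\bar\lambda}{4K_*}\Big)^2,\qquad J=\Big[\frac14,\ \frac14+\frac{\sqrt\sigma}{2\bar\lambda}\Big]\subset\Big[\frac14,\frac12\Big],\qquad p(s)=\bar\lambda\int_J\varphi b\,dy.$$
As $\bar\lambda\to\infty$, we have $2z\gamma\to1$ uniformly for $y\in J$ and $\operatorname{Re}s\ge\sigma/2$. Thus $\bar\lambda\int_J\gamma$ is bounded by $1$ on this half-plane and tends to $1/4$ at $s=\sigma$. Lemmas 7 and 5 give
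$$|p(\sigma)|\ge\tfrac16,\qquad|p(s)|\le C|s/\sigma|^4\quad\text{for }\operatorname{Re}s\ge\sigma/2.\tag{24}$$

Comparing $J$ with $J+\frac12$ shows that $\|\varphi\|_{L^2(J)}\le Ce^{-\operatorname{Re}z/2}\|\varphi\|$. Since $\operatorname{Re}z\ge\sqrt{|s|/2}$, (17) gives
$$|p(s)|\le C_1G_0\,e^{-\sqrt{|s|}/3}\quad\text{for }\operatorname{Re}s\ge\sigma/2,\tag{25}$$
with $C_1$ absolute.

Let $g=\max\{\log(C_1G_0),\sqrt\sigma\}$. On the line $s=\sigma/2+i\omega$, (25) implies $\log|p|\le-\sqrt{|\omega|}/6$ for $|\omega|\ge36g^2$. We use (24) on the rest of the line. The Poisson inequality at $s=\sigma$ yields
$$-\log6\le C-c\,\sigma\int_{36g^2}^\infty\omega^{-3/2}\,d\omega\le C-\frac{c\,\sigma}{g}.$$
Hence $g\ge c\sigma$. For large $\bar\lambda$ this exceeds $\sqrt\sigma$, so $\log(C_1G_0)\ge c\sigma$, which proves (i). ∎

The overshoot in (i) occurs without disturbances and on the heat equation, which needs no control at all. It is caused by the controller's having to be ready for the other plants in the class.

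**Theorem 4** (No fixed gain kernel). *For large $\bar\lambda$ and every real $k\in L^1(0,1)$, there is $\lambda\in\Lambda$ such that (1), with $d=n=0$ and $U=\int_0^1k(y)u(y,t)\,dy$, has an exponentially growing mode.*

*Proof.* Suppose not. By Lemma 4(ii), we have a robust family that does not depend on $s$. The function $\Phi(z)=\log|\Delta_0(z^2)|$ is harmonic for $|\arg z|<\pi/4$. Let $H$ be its restriction to the positive axis. By Lemma 4, $H(p)/p\to1$ as $p\to\infty$.

Since $\phi_0(\cdot,s')=\phi_{s-s'}(\cdot,s)$ and $m_s$ is constant in $s$, (19) becomes
$$\frac{\Delta_0(s')}{\Delta_0(s)}=1+(s'-s)\int_0^1\frac{\phi_0(y,s')}{\phi_0(y,s)}\,\Gamma_0(y,s)\,dy.\tag{26}$$
In particular, $H'(p)=2p\int_0^1\Gamma_0(y,p^2)\,dy$. For $p\in[\mu,2\mu]$, we estimate this integral by Lemma 5 on $[0,K_*p/\bar\lambda]$. We cover the rest by at most $2\bar\lambda/p+1$ intervals and use Lemma 7. This gives
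$$|H'(p)|\le\tfrac15+C/\mu\qquad\text{for }\mu\le p\le2\mu.\tag{27}$$

Next let $z=p+i\omega$ with $p\ge\mu$ and $|\omega|\le p/2$. Lemma 5 with $\sigma=p^2$, summed over a cover of $[0,1]$, gives $\|\Gamma_0(\cdot,z^2)\|_{L^1}\le C$. Also $|\phi_0(y,z^2)/\phi_0(y,p^2)|$ lies between two positive absolute constants. Applying (26) in both directions gives
$$|\Phi(p+i\omega)-H(p)|\le C\log p.\tag{28}$$

A harmonic function that nearly depends on one variable has nearly constant slope. To quantify this, fix nonnegative $\chi\in C_c^\infty(1,2)$ and $\chi_1\in C_c^\infty(-\frac12,\frac12)$, each with integral one. Put
$$I(\tau)=\int\chi(r)H'(\tau r)\,dr.$$
Integration by parts shows that $I(\tau)\to1$ as $\tau\to\infty$. Let $X\in C_c^\infty(1,4)$ satisfy $X'(r)=\frac12\chi(r/2)-\chi(r)$. Then
$$I(2\tau)-I(\tau)=-\frac1\tau\int X''(r)H(\tau r)\,dr.$$
For $\tau\ge\mu$, harmonicity and (28) give
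$$0=\iint\Phi(\tau(r+i\omega))\big[X''(r)\chi_1(\omega)+X(r)\chi_1''(\omega)\big]dr\,d\omega=\int X''(r)H(\tau r)\,dr+O(\log\tau).$$
Hence $|I(2\tau)-I(\tau)|\le C\tau^{-1}\log\tau$. Summing over $\tau=2^j\mu$ yields $|1-I(\mu)|\le C\mu^{-1}\log\mu$. This contradicts (27) once $\mu$ exceeds an absolute constant. ∎

## 7. Conclusion

For the plant class of [1] and large $\bar\lambda$, a static gain must depend on the plant. LTI dynamics can remove this dependence, but the best achievable gain is then $\exp\Theta(\bar\lambda^2)$. Adaptation with one NO evaluation per period achieves $\exp\Theta(\sqrt{\bar\lambda})$, and exact knowledge of the coefficient cannot improve this worst-case order.

These are statements about orders. The constants in Theorems 3(i) and 4 come from a compactness argument and are not explicit. The adaptive design is not tuned for practice, and we do not bound the size of the NO. The lower bounds for fixed controllers use the whole class $\Lambda$, with no common bound on $\lambda'$. They do not cover linear time-varying controllers, whose optimal order we leave open.

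## Appendix A. Two inequalities from potential theory

Both statements are standard consequences of the subharmonicity of $\log|f|$; see [20].

*Two-constants inequality.* Let $\Omega\subset\mathbb C$ be a bounded convex domain, $I\subset\Omega$ a nondegenerate compact segment, and $Z\subset\Omega$ a compact set. There is $\alpha\in(0,1]$, unchanged by a common dilation of the three sets, with the following property. If $f$ is holomorphic, $|f|\le M$ on $\Omega$ and $|f|\le\epsilon$ on $I$, then $|f|\le M^{1-\alpha}\epsilon^\alpha$ on $Z$.

*Poisson inequality.* If $f$ is bounded and holomorphic on $\operatorname{Re}s\ge s_0$, then for $a>0$,
$$\log|f(s_0+a)|\le\frac1\pi\int_{\mathbb R}\frac{a}{a^2+\omega^2}\log|f(s_0+i\omega)|\,d\omega.$$

## Appendix B. Proof of Theorem 3(ii)

In this appendix, $\operatorname{Re}s\ge-2$ and $z=\sqrt{s+\bar\lambda+2}$. Thus $|z|\ge\mu$, $|\arg z|\le\pi/4$, and
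$$\sinh(x\operatorname{Re}z)\le|\sinh zx|\le\sqrt2\sinh(x\operatorname{Re}z).$$
Let $\phi^\circ=\sinh(zx)/z$ and $\rho=\phi_\lambda/\phi^\circ$. In the equation corresponding to (15), the bracket has modulus at most $1/|z|$, and the perturbation $\lambda+\bar\lambda+2$ is bounded by $4\bar\lambda$. Hence
$$|\rho(x)-1|\le e^{4\bar\lambda x/|z|}-1.\tag{29}$$
Put $a=1/(100\mu)$, $N_\lambda=\int_0^a\phi_\lambda$ and $N^\circ=\int_0^a\phi^\circ=2\sinh^2(za/2)/z^2$. We have $|N^\circ|\ge a^2/4$ and $\int_0^a|\phi^\circ|\le2|N^\circ|$. Therefore
$$|N_\lambda/N^\circ-1|\le2\big(e^{4\bar\lambda a/|z|}-1\big)\le\tfrac1{10}.\tag{30}$$

**The controller.** For a large absolute $K$, let $R=K\bar\lambda$ and $\beta=KR^2$. With $\mathcal L$ denoting the Laplace transform, define
$$\mathcal LU=-\mathcal C(s)\int_0^a\mathcal LY\,dx,\qquad\mathcal C=\frac{F\,\phi^\circ(1)}{N^\circ},\qquad F=\frac{R^2}{z^2}\exp\Big(\frac{6\bar\lambda}z+2\beta-2\sqrt{z^2+\beta^2}\Big).$$
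Since $\operatorname{Re}\sqrt{z^2+\beta^2}\ge\max\{\beta,\operatorname{Re}z\}$,
$$|\mathcal C(s)|\le e^{C\bar\lambda^2-\operatorname{Re}z}.\tag{31}$$
The controller thus has a real, causal, continuous and decaying impulse response. The closed loop is a well-posed Volterra equation whose solutions grow at most exponentially for bounded $d$ and $n$.

**The characteristic function.** Let $m_s(f)=f(1)+\mathcal C\int_0^af$. Then
$$\Delta_\lambda=m_s(\phi_\lambda)=\phi^\circ(1)\,\Xi,\qquad\Xi=\rho(1)+FN_\lambda/N^\circ.$$
For $|z|\le2R$ we have $|2\beta-2\sqrt{z^2+\beta^2}|\le4/K$. Using (29) and (30), we distinguish three ranges.

- If $|z|\le R/2$, then $|FN_\lambda/N^\circ|\ge3e^{4\bar\lambda/|z|}$ and $|\rho(1)|\le e^{4\bar\lambda/|z|}$.
- If $R/2\le|z|\le2R$, then $\Xi=1+R^2/z^2+O(1/K)$ and $\operatorname{Re}(R^2/z^2)\ge0$.
- If $|z|\ge2R$, then $|\Xi-1|\le\frac14+O(1/K)$.

For large $K$, we obtain $|\Xi|\ge\frac12$ throughout $\operatorname{Re}s\ge-2$. In particular, $|\Delta_\lambda|\ge c$ and $\|\phi_\lambda\|/|\Delta_\lambda|\le Ce^{4\mu}$.

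**The closed-loop estimate.** The transformed state is
$$\mathcal Lu=\mathcal G(u_0+\mathcal Ld)-\frac{\mathcal C\phi_\lambda}{\Delta_\lambda}\int_0^a\mathcal Ln\,dx,\qquad\mathcal Gg=-\mathcal S_\lambda g+\frac{m_s(\mathcal S_\lambda g)}{\Delta_\lambda}\phi_\lambda.$$
So $\mathcal G$ is holomorphic on $\operatorname{Re}s\ge-2$, with $\|\mathcal G\|\le e^{C\bar\lambda^2+C|z|}$.

Let $R_q$ be the Dirichlet resolvent of $\partial_x^2+q$. For $|z|\ge\bar\lambda^2$ we have $\|R_\lambda\|\le C/|s|$ and
$$\mathcal Gg=R_\lambda g-\frac{\mathcal C\phi_\lambda}{\Delta_\lambda}\int_0^aR_\lambda g\,dx,\qquad\|R_\lambda-R_{\lambda-\bar\lambda}\|\le\frac{C\bar\lambda}{|s|^2}.$$
Together with (31), these estimates bound each of
$$\mathcal G-R_{\lambda-\bar\lambda},\qquad\mathcal C\phi_\lambda/\Delta_\lambda,\qquad\mathcal C$$
by $e^{C\bar\lambda^2}(1+|s|)^{-2}$ on the whole half-plane. Laplace inversion along $\operatorname{Re}s=-2$ bounds their impulse responses by $e^{C\bar\lambda^2}e^{-2t}$. The remaining term $R_{\lambda-\bar\lambda}$ is the transform of a semigroup with norm at most $e^{-\pi^2t}$. Convolution now gives (3) with $G\le e^{C\bar\lambda^2}$. ∎
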